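# CONDITIONAL LOWER BOUNDS FOR STRICTLY MONOTONE AVERAGES OF SET SCALARIZATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scalarization functionals of Hamel and Löhne can be made strictly monotone by averaging over reference sets and directions. For finite subsets of $\mathbb R^d$, ordered by means of the nonnegative orthant, we prove lower bounds that require no regularity of the averaging measure. If strict inequalities show within polynomially many binary digits, then comparing two values is NP-hard under nonuniform reductions. Under the nonuniform exponential time hypothesis, this comparison has no circuits of size $2^{d^{1-\gamma}}$ for any $\gamma>0$.

Examples show that the exponent is essentially optimal and that neither the averaging structure nor the restriction on the digits can be omitted.

*2020 Mathematics Subject Classification.* 90C29, 49J53, 68Q17.

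*Key words and phrases.* set relations, scalarization, strict monotonicity, hypervolume, lower bounds.

## 1. Introduction

Scalarization is one of the main tools of optimization with set relations. Hamel and Löhne [6] introduced monotone functionals on families of sets and derived from them minimal element theorems and variants of Ekeland's principle. For later developments, see [7], [8].

These functionals are not strictly monotone. Theorems 3.4 (iv) and 3.5 (iv) of [6] give a strict inequality only for *disjoint* compact sets, and this is the origin of the clause $\hat V\cap\bar V\ne\emptyset$ in the minimal element theorems of that paper. On the other hand, for finite sets and the componentwise order of $\mathbb R^d$, the basic functional is a simple max-min expression. We ask how far its monotonicity can be improved before this ease of evaluation is lost.

The natural improvement is to average over reference sets and directions. In multiobjective optimization, strict monotonicity is called strict Pareto compliance, and its standard examples are averages of this kind. They include the hypervolume, the weighted hypervolumes [16], the integral R2 indicator [14], and the sums of measures of projections characterized in [15].

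Lower bounds are known for particular averages. Bringmann and Friedrich proved that the hypervolume is #P-hard [1] and that the contribution of a single point is NP-hard to approximate [2]. Emmerich proved #P-hardness of the integral R2 indicator [4] and reduced the permanent to the hypervolume [5]. These arguments use the explicit form of the measure. They leave open whether a singular or atomic measure, chosen anew in each dimension, could give a tractable functional. The same question arises for reference sets with several points.

We exclude these possibilities under standard complexity hypotheses. The dimension $d$ is part of the input, and coordinates have $b$ binary digits.

First, suppose that an average separates strictly comparable sets within a number of digits polynomial in $d+b$. Then deciding which of two sets has the smaller value is NP-hard under nonuniform reductions. In particular, no strictly monotone average can be evaluated exactly, with rational output, in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

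Secondly, under the nonuniform exponential time hypothesis, this comparison has no circuits of size $2^{d^{1-\gamma}}$, even for sets of polynomial size. The hypervolume of such sets is computable in time $2^{O(d\log d)}$. A corresponding bound, for larger sets, holds if $2^{(d+b)^\beta}$ digits are allowed, where $\beta>0$ depends only on $\gamma$.

To our knowledge, no lower bound for arbitrary measures was known, even for weighted hypervolumes. Our proof uses one inequality which all averages satisfy. This inequality forces certain increments to grow rapidly near a suitable point. An extremal choice of coordinates then makes these increments distinguish hypergraphs with large independent sets from those without.

Section 2 fixes the terminology, Section 3 introduces averages, and Section 4 supplies two combinatorial tools. The lower bounds are proved in Section 5. Section 6 shows that their assumptions are needed.

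## 2. Set Relations and Precision

Let $d\ge2$, $K=\mathbb R^d_+$ and $[d]=\{1,\dots,d\}$. We write $e_i$ for the unit vectors, $\mathbf 1_F=\sum_{i\in F}e_i$ and $\mathbf 1=\mathbf 1_{[d]}$. The sets to be compared are always nonempty and compact.

**Definition 2.1.** For $V,W\subseteq\mathbb R^d$ put
$$V\preccurlyeq W\iff W\subseteq V+K,\qquad V\curlyeqprec W\iff V\subseteq W-K.$$
We write $V\prec W$ if $V\preccurlyeq W$ and $W\not\preccurlyeq V$. A real functional $z$ is *monotone* if $V\preccurlyeq W$ implies $z(V)\le z(W)$. It is *strictly monotone* if, in addition, $V\prec W$ implies $z(V)<z(W)$. The corresponding notions for $\curlyeqprec$ are defined in the same way.

A monotone functional depends only on $V+K$. Let $v\vee w$ be the componentwise maximum and $V\vee W=\{v\vee w:v\in V,\ w\in W\}$. Then
$$(V\vee W)+K=(V+K)\cap(W+K).\tag{1}$$

**Definition 2.2.** Let $G_{d,b}=\{j2^{-b}:j=1,\dots,2^b-1\}^d$. A functional $z$ has *precision* $P\ge1$ on $G_{d,b}$ if
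$$2^{-P}\le z(W)-z(V)\le2^P$$
whenever $V\prec W$ are subsets of $G_{d,b}$ with at most $d$ points each. A sequence $(z_d)$ has precision $P(d,b)$ if this holds for $z_d$ and all $d,b$.

The *comparison problem* for $(z_d)$ has as input $d$, $b$ and two subsets $V,W$ of $G_{d,b}$. These are given as lists of $n$ points in total, with repetitions allowed. The question is whether $z_d(V)<z_d(W)$.

A *nonuniform reduction* is a many-one reduction computed by circuits of polynomial size. For the quantitative bounds we use the following assumption.

**(H)** There is no $\eta>0$ such that satisfiability of 3-CNF formulas with $m$ clauses has circuits of size $2^{O(m^{1-\eta})}$.

By the sparsification lemma [9], (H) follows from the nonuniform exponential time hypothesis.

## 3. Averages of Scalarization Functionals

For a nonempty set $R\subseteq\mathbb R^d$ and $k\in K\setminus\{0\}$, the functional of [6, Theorem 3.1] is
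$$z^l_{R,k}(V)=\inf\{t\in\mathbb R:\ tk+R\subseteq V+K\}.$$
For $k=\mathbf 1$ it equals $\sup_{r\in R}\min_{v\in V}\max_i(v_i-r_i)$, the additive $\varepsilon$-indicator of [17]. If also $R=\{0\}$, we obtain
$$c^l(V)=\min_{v\in V}\max_i v_i,$$
which is the functional of [6, Theorem 3.4] with auxiliary cone $C=K$.

**Definition 3.1.** An *average* is a functional
$$z(V)=\int_\Omega\psi_\omega\big(z^l_{R_\omega,k_\omega}(V)\big)\,d\mu(\omega),$$
where $\mu$ is a nonnegative measure and each $\psi_\omega$ is a nondecreasing self-map of $[-\infty,\infty]$. The integrand is assumed to be integrable for all sets $V$ under consideration.

**Proposition 3.2.** *Every average is monotone and satisfies*
$$z(V\cup W)+z(V\vee W)\le z(V)+z(W).\tag{S}$$

*Proof.* The numbers $t$ in the definition of $z^l_{R,k}(V)$ form an upward closed set, which grows with $V+K$. Hence $z^l_{R,k}$ is monotone, and its value at $V\cup W$ is at most the minimum of its values at $V$ and $W$. By (1), its value at $V\vee W$ is their maximum. These properties survive composition with $\psi_\omega$. Adding the two relations and integrating gives (S). □

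**Example 3.3.** (a) Take $R_\omega=\{\omega\}$, $k_\omega=\mathbf 1$, $\psi_\omega=\mathrm{id}$ and the standard Gaussian measure on $\mathbb R^d$. This average retains the property $z(V+\alpha\mathbf 1)=z(V)+\alpha$. It is strictly monotone: if $V\prec W$, the two integrands are continuous, ordered, and different at any point of $V\setminus(W+K)$.

(b) Keep these reference sets and directions, and let $\psi_\omega$ be $-1$ on $[-\infty,0]$ and $0$ elsewhere. This gives $z(V)=-\mu(V+K)$ for any finite Borel measure $\mu$. Up to sign, these are the weighted hypervolumes. Measures on the upper faces of the unit cube give measures of coordinate projections.

(c) The integral R2 indicator $\int\min_{v\in V}\max_i\omega_iv_i\,d\omega$, taken over the open simplex, has $R_\omega=\{0\}$ and $k_\omega=(1/\omega_i)_i$.

**Remark 3.4.** A fixed auxiliary convex cone $C\supsetneq K$, as in [6, Theorem 3.4 (iv)], cannot give strict monotonicity. Indeed, if $w-v\in C\setminus K$, then $\{v,w\}\prec\{v\}$, but $\{v,w\}+C=v+C$. Averages in which the auxiliary cone varies with $\omega$ are covered below only if they satisfy (S).

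## 4. Combinatorial Tools

### 4.1. Hypergraphs with a Gap

A *hypergraph* $\mathcal H$ is a family of nonempty subsets of a finite vertex set. A set of vertices is *independent* if it contains no member of $\mathcal H$. The largest size of an independent set is denoted by $\alpha(\mathcal H)$.

A *label cover instance* consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a nonempty relation $\Pi_e\subseteq\Sigma^2$ for every edge. A labeling of the vertices satisfies $e=(u,v)$ if the labels of $u$ and $v$ form a pair in $\Pi_e$.

**Theorem 4.1** (Moshkovitz and Raz). *There are constants $c_0,c>0$ with the following property. For $m^{-c_0}\le\varepsilon\le1/2$, a 3-CNF formula with $m$ clauses can be transformed into a label cover instance with*
$$|E|\le m^{1+o(1)}\varepsilon^{-c},\qquad\log|\Sigma|\le\varepsilon^{-c},$$
*in time polynomial in $m$ and $2^{\varepsilon^{-c}}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\varepsilon|E|$ edges.*

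*Proof.* This is the main theorem of [13], with its two alphabets united. □

For fixed $D$, NP-hardness of the gap in the next lemma is due to Dinur, Guruswami, Khot and Regev [3]. We need almost linearly many vertices and growing $D$, so we include a proof. It uses the familiar decoding of short lists by random choice, compare [12].

**Lemma 4.2.** *There is a constant $c_1\ge1$ with the following property. From a 3-CNF formula with $m$ clauses and an integer $2\le D\le m^{1/c_1}$, one can construct in time $m^{O(1)}2^{O(D^{c_1})}$ a hypergraph $\mathcal H$ on $s\le m^{1+o(1)}D^{c_1}$ vertices, with $|\mathcal H|\le s^22^{D^{c_1}}$, such that*

(i) *$\alpha(\mathcal H)\ge(1-2/D)s$ if the formula is satisfiable;*

(ii) *$\alpha(\mathcal H)\le3s/D$ otherwise.*

*Proof.* Apply Theorem 4.1 with $\varepsilon=D^{-5}$, and put $p=\lceil D^4\ln|\Sigma|\rceil$. By Hoeffding's inequality, a random word in $[D]^p$ agrees with a given word in more than $(D^{-1}+D^{-2})p$ positions with probability at most $|\Sigma|^{-2}$. A greedy search therefore finds one word for each $a\in\Sigma$ such that no two agree in more positions than this.

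Let $T_a\subseteq T=[p]\times[D]$ be the graph of the word for $a$. By the Cauchy–Schwarz inequality, the sets belonging to any $D^2$ distinct labels have a union of size at least
$$\frac{(D^2p)^2}{D^2p+D^4(D^{-1}+D^{-2})p}=\frac{|T|}{1+2/D}\ge(1-2/D)|T|.\tag{2}$$

The vertex set of $\mathcal H$ is $E\times T$. For $I\subseteq E\times T$ and $f\in E$, define
$$L_f(I)=\{a\in\Sigma:\ (\{f\}\times T_a)\cap I=\emptyset\}.$$
Call $I$ *consistent* if $\Pi_e$ meets $L_f(I)\times L_g(I)$ whenever $e=(u,v)$, the edge $f$ contains $u$, and the edge $g$ contains $v$. The empty set is consistent, and so is every subset of a consistent set.

Let $\mathcal H$ consist of the inconsistent subsets of the sets $\{f,g\}\times T$, where $f,g\in E$. Each consistency condition involves only one such set, so the independent sets are exactly the consistent ones. Since $|T|\le D^{O(1)}$ and $|\mathcal H|\le|E|^24^{|T|}$, the size and time bounds hold for a suitable $c_1\ge5/c_0$.

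Suppose a labeling satisfies all edges. For each edge $f$, with labels $a,a'$ at its ends, delete $\{f\}\times(T_a\cup T_{a'})$ from $E\times T$. The remainder is consistent, which proves (i).

For (ii), let $I$ be consistent. Taking $e=f=g$ shows that all lists are nonempty. Call $f$ *short* if $|L_f(I)|\le D^2$. For each endpoint of a short edge, fix one short edge containing it and choose a label from that list, uniformly and independently. By consistency, every short edge is satisfied with probability at least $D^{-4}$. Hence there are at most $\varepsilon D^4|E|=|E|/D$ short edges. For every other edge $f$, (2) shows that $I$ has at most $2|T|/D$ elements in $\{f\}\times T$. Thus $|I|\le3s/D$. □

### 4.2. Increasing Set Functions

An increasing set function may give some small sets larger values than some large sets. The following argument, of the usual density increment type, finds an interval in which this does not happen.

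**Lemma 4.3.** *Let $h$ be a real function on the subsets of $[N]$, and let $\lambda>0$ and $P,\theta\ge1$. Assume that*
$$h(I\cup\{i\})\ge h(I)+\lambda\quad(i\notin I),\qquad h([N])-h(\emptyset)\le\lambda P.$$
*Then there are $A\subsetneq B\subseteq[N]$ with $t=|B\setminus A|\ge NP^{-1/\theta}$ such that*
$$h(J)\ge h(I)+\lambda/2$$
*for all $I,J$ between $A$ and $B$ satisfying $|I\setminus A|\le t/(4\theta)$ and $|B\setminus J|\le t/(4\theta)$.*

*Proof.* Choose $A\subsetneq B$ minimizing $(h(B)-h(A))/|B\setminus A|^\theta$, and put $\Delta=h(B)-h(A)\ge\lambda$. Comparison with $(\emptyset,[N])$ gives $\lambda/t^\theta\le\lambda P/N^\theta$, which is the bound on $t$.

Since $(1-1/(4\theta))^\theta\ge3/4$, comparison with $(A,J)$ and $(I,B)$ gives
$$h(J)-h(A)\ge\tfrac34\Delta,\qquad h(B)-h(I)\ge\tfrac34\Delta.$$
Adding these inequalities yields $h(J)-h(I)\ge\Delta/2$. □

## 5. Lower Bounds with Set Relations

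We now state the main result. By Proposition 3.2, it applies to averages with arbitrary measures, reference sets and directions. These data need not be computable, and no connection between different dimensions is assumed.

**Theorem 5.1.** *For each $d\ge2$, let $z_d$ be a monotone functional on the finite sets of dyadic points of $(0,1)^d$ which satisfies (S).*

(i) *If $(z_d)$ has precision polynomial in $d+b$, its comparison problem is NP-hard under nonuniform reductions.*

(ii) *Under the assumption of (i) and (H), the comparison problem has no circuits of size $O(2^{d^{1-\gamma}})$ for any $\gamma\in(0,1)$, even when restricted to $b=5d$ and $n\le d^4$.*

(iii) *For each $\gamma\in(0,1)$ there is $\beta>0$, depending only on $\gamma$, with the following property. If (H) holds and $(z_d)$ has precision $O(2^{(d+b)^\beta})$, the comparison problem has no circuits of size $2^{(d+b)^{1-\gamma}}n^{O(1)}$.*

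### 5.1. Increments at a Point

In this subsection, $z$ is monotone, satisfies (S), and has precision $P\le2^d$ on $G_{d,5d}$. Put $\epsilon=2^{-5d}$ and
$$X=\{j\epsilon:j=1,\dots,2^{5d}-2\}^d.$$
For $x\in X$ and $I\subseteq[d-1]$, define
$$W_x(I)=\{x+\epsilon e_j:\ j\in[d]\setminus I\},\qquad\rho_x(I)=z(W_x(I))-z(\{x\}).$$
The set $W_x(I)$ is a nonempty subset of $G_{d,5d}$ with at most $d$ points, and $\{x\}\prec W_x(I)$. Therefore
$$2^{-P}\le\rho_x(I)\le2^P.\tag{3}$$

For a hypergraph $\mathcal F$ on $[d]$ containing $\{d\}$, put
$$V_x(\mathcal F)=\{x+\epsilon\mathbf 1_F:\ F\in\mathcal F\}.$$
Encoding clauses by dominated boxes in this manner goes back to the hypervolume reductions [1], [2].

**Lemma 5.2.** *With both maxima taken over the independent sets $I$ of $\mathcal F$,*
$$\max_I\rho_x(I)\le z(V_x(\mathcal F))-z(\{x\})\le2^{d-1}\max_I\rho_x(I).$$

*Proof.* For $y\ge x$, let $S(y)=\{j:y_j\ge x_j+\epsilon\}$. Then $y\in V_x(\mathcal F)+K$ if and only if $S(y)$ is not independent. Likewise, $y\in W_x(I)+K$ if and only if $S(y)\not\subseteq I$. Hence
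$$V_x(\mathcal F)+K=\bigcap_{I\text{ independent}}(W_x(I)+K).\tag{4}$$
Monotonicity gives the first inequality.

Put $r(V)=z(V)-z(\{x\})$. For $V,V'\subseteq x+K$ we have $r(V\cup V')\ge0$, so (S) implies $r(V\vee V')\le r(V)+r(V')$. By (1) and (4), it follows that $r(V_x(\mathcal F))\le\sum_I\rho_x(I)$. This sum has at most $2^{d-1}$ terms. □

The numbers $\rho_x(I)$ depend on $z$, which is unknown. The next lemma shows that for a suitable $x$ they grow rapidly with $I$.

**Lemma 5.3.** *There is $x\in X$ such that*
$$\rho_x(I\cup\{i\})\ge4^d\rho_x(I)$$
*for all $I\subseteq[d-1]$ and $i\in[d-1]\setminus I$.*

*Proof.* Fix $I$ and $i$, and put $J=I\cup\{i\}$. Suppose that $x$ and $x'=x+\epsilon e_i$ belong to $X$. Then
$$W_x(J)\cup\{x'\}=W_x(I),\qquad W_x(J)\vee\{x'\}=W_{x'}(J).$$
Applying (S) and subtracting $z(\{x\})+z(\{x'\})$, we obtain
$$\rho_{x'}(J)\le\rho_x(J)-\rho_x(I).\tag{5}$$

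Call $x$ *bad* for $(I,i)$ if $\rho_x(I)>4^{-d}\rho_x(J)$. By (5), $\rho_x(J)$ decreases along each line of $X$ in direction $e_i$. At every step starting from a bad point, it is multiplied by at most $1-4^{-d}$. By (3), there are at most $2P4^d\ln2$ such steps. Allowing for the last point, each line contains at most $2P4^d$ bad points.

There are $(d-1)2^{d-2}$ pairs $(I,i)$. The proportion of points that are bad for some pair is therefore at most
$$\frac{(d-1)2^{d-1}P4^d}{2^{5d}-2}\le\frac{2^{5d-2}}{2^{5d}-2}<1.\qquad\square$$

### 5.2. The Reduction

**Proposition 5.4.** *Let $z$ and $P$ be as in Subsection 5.1, and let $\theta\ge1$. There is a string of $O(d^2)$ bits, depending only on $z$, $P$ and $\theta$, with the following property. Given this string and a hypergraph $\mathcal H$ on*
$$s\le\frac{(d-1)P^{-1/\theta}}{8\theta}\tag{6}$$
*vertices, one can construct in polynomial time sets $V,W\subseteq G_{d,5d}$, with at most $d(|\mathcal H|+2)$ points in total, such that*
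$$\alpha(\mathcal H)\ge\Big(1-\frac1{4\theta}\Big)s\ \Longrightarrow\ z(V)\ge z(W),$$
$$\alpha(\mathcal H)\le\frac{s}{8\theta}\ \Longrightarrow\ z(V)<z(W).$$

*Proof.* Take $x$ from Lemma 5.3 and put $h(I)=\log_2\rho_x(I)$. By (3), Lemma 4.3 applies with $N=d-1$ and $\lambda=2d$. Let $A$, $B$ and $t$ be as in that lemma.

Call a set $J$ between $A$ and $B$ *large* if $|B\setminus J|\le t/(4\theta)$. Choose a large set $J_0$ minimizing $h$. The string records $x$, $A$, $B$ and $J_0$.

Place $\lfloor t/s\rfloor$ disjoint copies of $\mathcal H$ on $B\setminus A$. Add the singletons $\{j\}$ for $j\in[d]\setminus B$, and call the resulting hypergraph $\mathcal F$. Put
$$V=V_x(\mathcal F),\qquad W=W_x(J_0).$$

In the first case, delete from $B$ the complement of a largest independent set in each copy. The remaining set $J$ is independent in $\mathcal F$ and large. Lemma 5.2 gives
$$z(V)-z(\{x\})\ge\rho_x(J)\ge\rho_x(J_0)=z(W)-z(\{x\}).$$

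In the second case, let $I$ be independent in $\mathcal F$. Then $I\subseteq B$, and $I$ has at most $t/(8\theta)$ elements in the copies. By (6), fewer than $s\le t/(8\theta)$ elements of $B\setminus A$ lie outside the copies. Thus $|I\setminus A|\le t/(4\theta)$, and Lemma 4.3 yields
$$h(I)\le h(I\cup A)\le h(J_0)-d.$$
By Lemma 5.2, $z(V)-z(\{x\})\le\rho_x(J_0)/2$. Hence $z(V)<z(W)$. □

*Proof of Theorem 5.1.* Fix $\gamma\in(0,1)$. For formulas with $m$ clauses, $m$ large, take $d=\lceil m^{1+\gamma}\rceil$ and $b=5d$. We shall choose an integer $\theta$ and apply Lemma 4.2 with $D=24\theta$. Provided that $P\le2^d$ and (6) hold, Proposition 5.4 produces sets with $z_d(V)<z_d(W)$ exactly if the formula is unsatisfiable. The string needed for this is the same for all formulas with $m$ clauses.

In the unsatisfiable case the proof gives a strict inequality. To obtain a strict inequality in the satisfiable case instead, replace $J_0$ by a set $I_0$ maximizing $h$ among the sets between $A$ and $B$ with $|I_0\setminus A|\le t/(4\theta)$, and use $2D$ in place of $D$. If (6) holds with a further factor $1/2$ on its right side, every independent $I$ in the unsatisfiable case has $|I\setminus A|\le t/(8\theta)\le t/(4\theta)-1$. One more element of $B\setminus A$ can then be added to $I\cup A$, so $h(I)\le h(I_0)-2d$. In the satisfiable case there is a large independent $J$, and $h(J)\ge h(I_0)+d$. By Lemma 5.2, $z_d(W_x(I_0))<z_d(V)$ now holds exactly if the formula is satisfiable.

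For (i) and (ii), we may take $P=d^{c_2}$ with a constant $c_2>0$. Choose a constant $\theta\ge4c_2/\gamma$. Then $s\le m^{1+o(1)}$, whereas the right side of (6) is
$$\Omega(d^{1-\gamma/4})=\Omega(m^{1+\gamma/2}).$$
Thus (6) holds for large $m$, also with the extra factor. Both reductions have polynomial size, and $n=O(d^3)\le d^4$. This proves (i). Circuits as in (ii) would decide satisfiability with size $2^{O(m^{1-\gamma^2})}$, contrary to (H).

For (iii), choose $\beta>0$ with $2\beta(c_1+1)<\gamma$. We may take $P=C2^{(6d)^\beta}$ with a constant $C\ge1$, so $P\le2^d$ for large $d$. Put $\theta=\lceil\log_2P\rceil$. Then $P^{-1/\theta}\ge1/2$, and $D=O(m^{2\beta})\le m^{1/c_1}$ for large $m$. Moreover,
$$s\theta\le m^{1+2\beta(c_1+1)+o(1)}=o(d),$$
so (6) holds. The cost of the reduction and the number of points are $2^{O(m^\gamma)}$. Circuits as in (iii) would decide satisfiability with size $2^{O(m^{1-\gamma^2}+m^\gamma)}$, again contrary to (H). □

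For exact evaluation, no separate assumption on the precision is needed.

**Corollary 5.5.** *Let $(z_d)$ be as in Theorem 5.1, strictly monotone and rational-valued. Suppose an algorithm computes $z_d(V)$ as a quotient of binary integers for $n$-point sets $V\subseteq G_{d,b}$.*

(i) *If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

(ii) *There is an absolute constant $\beta'>0$ such that, under (H), it cannot run in time $2^{(d+b)^{\beta'}}(n+1)^{O(1)}$.*

*Proof.* Let $\tau$ bound the running time on subsets of $G_{d,b}$ with at most $d$ points. Their values have numerators and denominators of modulus at most $2^\tau$. Every positive difference of two such values lies in $[2^{-2\tau},2^{\tau+1}]$, so the precision is $2\tau$. For (i), apply Theorem 5.1 (i). For (ii), apply Theorem 5.1 (iii) with $\gamma=1/2$, taking $\beta'<\min\{\beta,1/2\}$. □

**Remark 5.6.** We have $V\curlyeqprec W$ if and only if $\mathbf 1-W\preccurlyeq\mathbf 1-V$. Moreover, the functional $z^u$ of [6, Corollary 3.2] with reference set $R$ equals $-z^l_{\mathbf 1-R,k}(\mathbf 1-V)$. Hence the results of this section also hold for $\curlyeqprec$ and averages of the functionals $z^u$.

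## 6. Sharpness of the Assumptions

### 6.1. The Exponent and the Precision

**Example 6.1.** The average $z_d(V)=-\operatorname{vol}((V+K)\cap[0,1]^d)$ has precision $db$, since strictly comparable subsets of $G_{d,b}$ dominate regions differing by at least one grid cube. Cutting the unit cube at all coordinates of the points produces at most $(n+1)^d$ boxes. For $b=5d$ and $n\le d^4$, the value can therefore be computed in time $2^{O(d\log d)}$. Thus $1-\gamma$ cannot be replaced by $1+\gamma$ in Theorem 5.1 (ii).

**Example 6.2.** List the points of $G_{d,1}$, then those of $G_{d,2}$, and so on, each grid in increasing lexicographic order. For the resulting sequence $(r_\nu)$, put
$$z_d(V)=-\sum_{\nu:\ r_\nu\in V+K}3^{-\nu}.$$
This is an average by Example 3.3 (b). It is strictly monotone on finite sets of dyadic points of $(0,1)^d$ and has precision $2^{db+2}$.

The comparison of $V,W\subseteq G_{d,b}$ is decided by the first $r_\nu$ in the symmetric difference of $V+K$ and $W+K$. If there is one, it is listed in a grid $G_{d,j}$ with $j\le b$. Suppose it lies in $v+K$, where $v\in V$. Rounding $v$ upwards to $G_{d,j}$ gives a point below $r_\nu$ which also lies in $(V+K)\setminus(W+K)$. This point must be $r_\nu$. The same argument applies with $V$ and $W$ exchanged, so only $nb$ candidates have to be tested.

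The comparison problem is therefore solvable in polynomial time. Some bound on the precision is needed in Theorem 5.1, and $\beta=2$ is impossible in (iii).

### 6.2. The Inequality (S)

We finally show that (S) cannot be omitted. This remains so if one keeps the translation property of [6] and asks for a precision that is independent of the cardinality of the sets.

**Theorem 6.3.** *There are an absolute constant $C$ and functionals $z_d$ on the nonempty compact subsets of $\mathbb R^d$ such that, for all integers $b\ge1$:*

(i) *$z_d$ is monotone, $|z_d-c^l|\le1/7$, and $z_d(V+\alpha\mathbf 1)=z_d(V)+\alpha$ for $\alpha\in\mathbb R$;*

(ii) *if $V\preccurlyeq W$, $V\subseteq[-2^b,2^b]^d$, and some point of $V$ has maximum norm distance at least $2^{-b}$ from $W+K$, then*
$$z_d(W)-z_d(V)\ge2^{-Cd^6b^6};$$

(iii) *for $V\subseteq G_{d,b}$, the value $z_d(V)$ is rational and computable exactly in time polynomial in $d$, $b$ and $|V|$.*

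We first treat a single grid. The idea is to reconstruct $V-K$ in a number of monotone rounds that does not depend on $|V|$.

**Lemma 6.4.** *On the nonempty subsets of $Q=\{0,\dots,2^b-1\}^d$ there is a strictly $\curlyeqprec$-monotone integer functional $\Psi$ with $0\le\Psi<2^{192d^6b^5}$, computable in time polynomial in $d$, $b$ and $|V|$.*

*Proof.* For $1\le s<2^b$, let $\ell(s)=b-j$, where $2^j$ is the largest power of two dividing $s$. A *weight* is an array of numbers $y_{is}\in[0,1]$, with $i\in[d]$ and $1\le s<2^b$. Define its tails and its cost by
$$Y_i(a)=\sum_{s>a}y_{is},\qquad q(y)=\sum_{i,s}\big(2\ell(s)y_{is}+y_{is}^2\big).$$
It *lies below* $v\in Q$ if $Y_i(v_i)=0$ for all $i$. It *escapes* $L\subseteq Q$ if $\sum_iY_i(u_i)\ge1$ for all $u\in L$. Put
$$\sigma=\frac1{d(db+1)},\qquad\eta=\frac{\sigma^2}{16b},\qquad M=\frac{d(2b+1)}\eta\le192d^5b^4.$$
For $r\in\{0,\dots,db\}$, call $x\in Q$ an *$r$-label* of $y$ if, for all $i$,
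$$Y_i(x_i)\le r\sigma,\qquad\text{and}\qquad Y_i(x_i-1)\ge(r+1)\sigma\ \text{ if }x_i>0.\tag{7}$$
In this case $y$ does not escape $\{x\}$, since $dr\sigma<1$. Also, $y_{i,x_i}\ge\sigma$ whenever $x_i>0$. Thus $x\le v$ if $y$ lies below $v$.

Let $L_0=\{0\}$. For $k=1,\dots,M$, call $y$ *$k$-admissible for $v$* if it lies below $v$, escapes $L_{k-1}$ and satisfies $q(y)\le k\eta$. Obtain $L_k$ by adding to $L_{k-1}$ all labels of weights that are $k$-admissible for some $v\in V$. Define
$$\Psi(V)=\sum_{k=1}^M(|L_k|-1)\,2^{db(M-k)}.$$
This is an expansion in base $2^{db}$, so the stated bound holds.

*Compression.* Let $y$ lie below $v$. Let $T_i$ consist of the nonzero binary truncations $2^j\lfloor v_i/2^j\rfloor$, $j\ge0$, so that $|T_i|\le b$. Move each nonzero $y_{is}$ to the least element of $T_i$ that is at least $s$. Then replace totals exceeding $1$ by $1$, and call the result $\tilde y$. We have
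$$\tilde Y_i(a)\ge\min\{1,Y_i(a)\}\ \text{ for all }a,\qquad\tilde Y_i(a)\le Y_i(a)\ \text{ for }a\in T_i\cup\{0\}.\tag{8}$$
In particular, $\tilde y$ escapes every set that $y$ escapes.

If $s\le v_i$ and $s\notin T_i$, let $j$ be the highest binary position at which $s$ and $v_i$ differ. The target of $s$ is $2^j\lfloor v_i/2^j\rfloor$. The number $s$ is not divisible by $2^j$, since otherwise it would be a truncation of $v_i$. Thus the move lowers $\ell$ by at least one. This saves at least $2$ per unit of mass in the linear part of $q$, while the square at the target grows by at most $2$ per unit. Consequently,
$$q(\tilde y)\le q(y)-\sum_i\sum_{s\notin T_i}y_{is}^2.\tag{9}$$

The tails of $\tilde y$ take at most $db$ nonzero values. Hence one of the intervals $(r\sigma,(r+1)\sigma)$, $0\le r\le db$, contains none of them. The least numbers $x_i$ with $\tilde Y_i(x_i)\le r\sigma$ form an $r$-label of $\tilde y$.

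*Strict monotonicity.* We claim that
$$y\text{ lies below a point of }V\text{ and escapes }L_k\quad\Longrightarrow\quad q(y)>k\eta.\tag{10}$$
For $k=0$ this holds because $y\ne0$. For $k\ge1$, the compression of a counterexample would be $k$-admissible and escape $L_k$. But it has a label, which belongs to $L_k$, a contradiction.

For $v\in V$, put mass $1$ at each $(i,v_i)$ with $v_i>0$. This weight has cost at most $M\eta$, so it does not escape $L_M$. This means that $v\le u$ for some $u\in L_M$. Since every element of $L_M$ lies below a point of $V$, we obtain $L_M-K=V-K$.

Now let $V\curlyeqprec W$. If the two sequences $(L_k)$ coincide, then $\Psi(V)=\Psi(W)$ and $V-K=W-K$. Otherwise, at the first index where they differ, the construction gives $L_k(V)\subsetneq L_k(W)$. Then $\Psi(V)<\Psi(W)$.

*Computation.* Let $y$ be $k$-admissible for $v$, with $r$-label $x$. If $x_i\notin T_i\cup\{0\}$ for some $i$, then (9) gives $q(\tilde y)\le k\eta-\sigma^2$, contradicting (10) for $k-1$. By (8), $x$ is therefore also an $r$-label of $\tilde y$. So it suffices to consider weights supported on the sets $T_i$, which have at most $db$ variables.

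If $y,y^*$ are two such admissible weights, their midpoint escapes $L_{k-1}$. Hence
$$(k-1)\eta<q\Big(\frac{y+y^*}2\Big)\le k\eta-\frac14\|y-y^*\|_2^2.$$
Their tails thus differ by less than $2\sqrt{b\eta}=\sigma/2$. One admissible $y^*$ therefore determines the only possible $r$-label: $x_i$ must be the least $a$ with $Y^*_i(a)<(r+\frac12)\sigma$.

One convex quadratic program finds $y^*$ or shows that none exists. For each $r$, another one, with the additional linear constraints (7), tests the candidate. Rational convex quadratic programs can be solved exactly in polynomial time [10]. Each round adds at most $(db+1)|V|$ points, so the whole computation takes polynomial time. □

To pass to compact sets we average over shifted roundings, as in the Lovász extension [11].

*Proof of Theorem 6.3.* For $j\ge1$, let $\Gamma_j=(2^{-j}\mathbb Z\cap[-2^j,2^j))^d$ and $\kappa_j=192d^6(2j+1)^5$. Applying Lemma 6.4 to the reflected grid and subtracting from $2^{\kappa_j}$, we obtain strictly $\preccurlyeq$-monotone integer functionals $\Theta_j$ on the subsets of $\Gamma_j$, with $0\le\Theta_j\le2^{\kappa_j}$.

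Put $a_0=1$ and $a_j=2^{-\kappa_j-3}a_{j-1}$. Then $0\le a_j\Theta_j\le a_{j-1}/8\le8^{-j}$. On subsets of $\Gamma_j$, define
$$\varphi_j=a_j\Theta_j-a_{j+1}\Theta_{j+1}.$$
This functional depends only on $V+K$, satisfies $|\varphi_j|\le8^{-j}$, and increases by at least $a_j/2$ from $V$ to $W$ whenever $V\prec W$.

Let $\pi_j$ round each coordinate down to a multiple of $2^{-j}$ and then project it onto $[-2^j,2^j-2^{-j}]$. Define
$$g(V)=\sum_{j\ge1}2^j\int_0^{2^{-j}}\varphi_j\big(\pi_j(V+\tau\mathbf 1)\big)\,d\tau.$$
Each integrand is nondecreasing in $\tau$ and monotone in $V$. We have $|g|\le1/7$. Shifting the intervals of integration shows that, for $\alpha\ge0$,
$$0\le g(V+\alpha\mathbf 1)-g(V)\le2\alpha\sum_{j\ge1}4^{-j}\le\alpha.\tag{11}$$
Now put
$$z_d(V)=c^l(V)+g\big(V-c^l(V)\mathbf 1\big).$$
If $V\preccurlyeq W$, then (11) with $\alpha=c^l(W)-c^l(V)$ gives
$$z_d(W)-z_d(V)\ge g\big(W-c^l(V)\mathbf 1\big)-g\big(V-c^l(V)\mathbf 1\big)\ge0.\tag{12}$$
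The remaining assertions of (i) follow from the definition.

For (ii), let $v$ be the given point and put $j=b+2$. Every $w\in W$ exceeds $v$ by at least $2^{-b}$ in some coordinate. The coordinates of $v-c^l(V)\mathbf 1$ have modulus at most $2^{j-1}$. Hence this strict coordinate inequality survives the translation, each shift $\tau\in[0,2^{-j}]$ and the map $\pi_j$. The $j$-th term of $g$ therefore contributes at least $a_{b+2}/2\ge2^{-Cd^6b^6}$ to (12).

For (iii), the set $V'=V-c^l(V)\mathbf 1$ lies in $\Gamma_b$. For $j\ge b$, the $j$-th term of $g(V')$ equals $\varphi_j(V')$, and these terms sum to $a_b\Theta_b(V')$. For $j<b$, the integrand is a step function with at most $d|V|$ jumps. They occur at multiples of $2^{-b}$ which can be read off from the coordinates. Polynomially many applications of Lemma 6.4 thus give the exact value. □
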